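# A short proof that minimizer extraction near flat Hankel matrices is robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klep, Povh and Volčič showed that if a positive semidefinite Hankel extension satisfies a localizing constraint and lies near a flat Hankel extension, then the matrices extracted from it by the Gelfand–Naimark–Segal (GNS) construction nearly satisfy that constraint. We give a short, self-contained proof of this theorem with the original constants. It rests on one observation: normalized localizing matrices are multiplicative up to a normalized block of the Schur complement. The same observation handles their bound for almost flat extensions. We prove that bound when the Schur complement is below an explicit threshold, show that it fails without such a restriction, and give a replacement with a quadratic term that needs no smallness assumption.

## 1. Introduction

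Moment relaxations [Las01, PNA10, BKP16] turn a commutative or noncommutative (nc) polynomial optimization problem into a sequence of semidefinite programs. A solution of one of these programs is a positive semidefinite (psd) Hankel matrix $K$. If $K$ is flat, that is, has the same rank as a suitable top-left block $H$, then a minimizer can be read off from it [CF96, HL05, PNA10]. The truncated GNS construction does this by producing a tuple $X^K$ of symmetric matrices. Computed solutions are rarely exactly flat, so one needs to know how far $X^K$ can then be from feasibility.

The main theorem of Klep, Povh and Volčič [KPV18, Theorem 4.1] answers this question. Let $H\ne0$ be a psd Hankel matrix of order $d$. Let $K,L$ be psd Hankel extensions of $H$ of order $d+\delta$, with $L$ flat. If $s$ is a symmetric nc polynomial of degree at most $2\delta$ whose localizing matrix $K_s^{\Uparrow}$ is psd, then

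$$
\lambda_{\min}\big(s(X^K)\big)\ \ge\ \frac{\lambda_{\min}(K_s^{\Uparrow})}{\|H\|}-\frac{c_1+\operatorname{err}_s(c)}{\sigma}\,\|K-L\|. \tag{1.1}
$$

Here $\sigma$ is the least positive eigenvalue of $H$, and for $s=\sum_w\alpha_ww$ the constants are

$$
c_1=\sum_{w\ne1}|\alpha_w|,\qquad 
\operatorname{err}_s(t)=\sum_{w\neq 1}|\alpha_w|\,|w|\,t^{|w|-1},\qquad 
c=\frac{\max_j\{\|K_{x_j}^{\Uparrow}\|,\|L_{x_j}^{\Uparrow}\|\}}{\sigma}.
$$

The other two principal results of that paper are a two-sided estimate for $X^K-X^L$ [KPV18, Theorem 3.2] and a variant of (1.1) that does not involve $L$ [KPV18, Theorem 4.6]. In the variant, the error is measured by the distance from $K$ to a flat, possibly non-Hankel, matrix $K^\flat$ computed from $K$.

The original proofs are the only ones we know of. For (1.1) they combine a sensitivity analysis of the GNS operators with the representation of a flat functional on a quotient Hilbert space, and they pass between the norm of that space and the coefficient norm. Proofs of the representation theorem can be found in [BKP16, Theorem 1.69] and, for general $*$-algebras, in [MS16]. The variant with $K^\flat$ is treated separately, through three further lemmas on residual vectors.

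### 1.1. Contributions

We work with the matrices $K[f]=R^\intercal K_f^{\Uparrow}R$, where $R$ is fixed and $R^\intercal HR=I$. The GNS operators are the matrices $K[x_j]$.

(i) Lemma 3.1 shows that, for words $u,v$ of length at most $\delta$, the difference $K[uv]-K[u]K[v]$ is a normalized submatrix of $K-K^\flat$. This replaces both the representation theorem and the three lemmas on residuals. The same normalization gives the two-sided estimate for psd extensions (Theorem 3.2).

(ii) Theorem 4.1 derives (1.1) from Lemma 3.1 by one identity. Quotient spaces are used only to recall what $X^K$ is, and positivity of $K$ is not needed. The argument bounds the norm $\|s(X^K)-K[s]\|$, and it allows $c$ to be replaced by the largest norm of the extracted matrices.

(iii) Theorem 4.3 applies the same lemma to almost flat extensions. It implies [KPV18, Theorem 4.9], and it implies [KPV18, Theorem 4.6] under an explicit smallness assumption on $K-K^\flat$. Example 4.5 shows that the latter theorem is false without some such assumption.

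Several ingredients are known. The normalization of $K_{x_j}^{\Uparrow}$ by $R$ and the word-by-word comparison of $X^K$ with $X^L$ come from [KPV18]. The equality $L=L^\flat$ for flat $L$ is due to Šmul'jan [Smu59]. Recovering a representation from a rank factorization of a Hankel block and its shifts is standard for weighted automata; see [BQC12, Lemma 1], and [HKZ12] for a perturbation analysis. Lemma 3.1 is a truncated, quantitative form of that principle. In the commutative case, López Quijorna [LQ21] showed that the truncated GNS operators commute exactly when the one-step matrix $K^\flat$ is Hankel.

## 2. Preliminaries

This section fixes notation and writes the GNS operators as matrices. All matrices are real, and $\|\cdot\|$ is the spectral norm.

### 2.1. Hankel and localizing matrices

Let $\mathbb R\langle\boldsymbol x\rangle_n$ be the space of polynomials of degree at most $n$ in noncommuting variables $x_1,\dots,x_g$. The length of a word $w$ is $|w|$, the empty word is $1$, and the linear involution $^\intercal$ reverses words. A polynomial $s$ is symmetric if $s^\intercal=s$.

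A **Hankel matrix of order $n$** is a symmetric matrix $M$, indexed by the words of length at most $n$, of the form
$$M_{a,b}=\varphi_M(a^\intercal b)$$
for a linear functional $\varphi_M$ on $\mathbb R\langle\boldsymbol x\rangle_{2n}$.

Throughout, $H\neq0$ is a psd Hankel matrix of order $d$, with rank $r$ and least positive eigenvalue $\sigma$. We also fix $\delta\ge1$. An **extension** is a Hankel matrix of order $d+\delta$ with top-left block $H$. It is **flat** if its rank is $r$. Extensions are not assumed psd unless this is stated.

For a Hankel matrix $M$ of order $d+\delta$ and $f\in\mathbb R\langle\boldsymbol x\rangle_{2\delta}$, the **localizing matrix** is
$$M_f^{\Uparrow}=\big(\varphi_M(a^\intercal fb)\big)_{|a|,|b|\le d}.$$

Let $e_1,\dots,e_r$ be orthonormal eigenvectors of $H$ for its positive eigenvalues $\lambda_1,\dots,\lambda_r$. Let $R$ be the matrix with columns $\lambda_i^{-1/2}e_i$. Then
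$$
R^\intercal HR=I,\qquad \|H\|^{-1}I\preceq R^\intercal R\preceq\sigma^{-1}I. \tag{2.1}
$$
Define the $r\times r$ matrix
$$M[f]=R^\intercal M_f^{\Uparrow}R.$$
It is linear in $M$ and in $f$, and it is symmetric when $f$ is. Every extension $K$ has $K[1]=I$.

### 2.2. The GNS matrices

For an extension $K$ put
$$
X_j^K=K[x_j],\qquad X^K=(X_1^K,\dots,X_g^K).
$$

When $K$ is psd, this is the tuple studied in [KPV18]. Indeed, consider the Hilbert space obtained from the semi-inner product $\langle p,q\rangle_K=\varphi_K(q^\intercal p)$. The $j$th GNS operator is multiplication by $x_j$, compressed to the image of $\mathbb R\langle\boldsymbol x\rangle_d$ in this space. By (2.1), the polynomials $p_1,\dots,p_r$ whose coefficient vectors are the columns of $R$ give an orthonormal basis of that image. In this basis the operator has entries $\varphi_K(p_i^\intercal x_jp_k)$, which are the entries of $K[x_j]$.

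Finally, pad $R$ with zero rows to the height of $K$, and set
$$
V=\begin{pmatrix}R\\0\end{pmatrix},\qquad K^\flat=KVV^\intercal K.
$$
Note that $V^\intercal KV=R^\intercal HR=I$.

## 3. Robustness of the normalized localizing matrices

The following lemma is the only tool needed for the main theorem.

**Lemma 3.1.** *Let $u,v$ be words of length at most $\delta$.*

1. *Every Hankel matrix $M$ of order $d+\delta$ satisfies $\|M[uv]\|\le\|M\|/\sigma$.*
2. *Every extension $K$ satisfies $\|K[uv]-K[u]K[v]\|\le\|K-K^\flat\|/\sigma$.*
3. *If $L$ is a flat extension, then $L[w]=w(X^L)$ for all words $w$ with $|w|\le2\delta$.*

*Proof.* For a matrix $E$ indexed by the words of length at most $d+\delta$, let $E^{u,v}$ be its submatrix with rows $u^\intercal a$ and columns $vb$, where $|a|,|b|\le d$. Passing to a submatrix does not increase the norm, so (2.1) gives
$$
\|R^\intercal E^{u,v}R\|\le\|E\|/\sigma. \tag{3.1}
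$$

(1) Since $M^{u,v}=M_{uv}^{\Uparrow}$, this is (3.1) for $E=M$.

(2) The rows $u^\intercal a$ of $KV$ form $K_u^{\Uparrow}R$, and the columns $vb$ of $V^\intercal K$ form $R^\intercal K_v^{\Uparrow}$. Thus $(K^\flat)^{u,v}=K_u^{\Uparrow}RR^\intercal K_v^{\Uparrow}$, and
$$
K[uv]-K[u]K[v]=R^\intercal(K-K^\flat)^{u,v}R. \tag{3.2}
$$
Now apply (3.1).

(3) Since $V^\intercal LV=I$, the $r$ columns of $LV$ are linearly independent and are fixed by $LVV^\intercal$. As $L$ has rank $r$, they span its image. Hence $L^\flat=LVV^\intercal L=L$, and (2) gives $L[uv]=L[u]L[v]$. The claim holds by definition for $|w|\le1$. It follows for $2\le|w|\le2\delta$ by induction, on writing $w=uv$ with $1\le|u|,|v|\le\delta$. $\square$

For completeness we also prove the estimate without constraints, which is not used later.

**Theorem 3.2** ([KPV18, Theorem 3.2])**.** *Let $K,L$ be psd extensions, let $1\le j\le g$, and put $N=K_{x_j}^{\Uparrow}-L_{x_j}^{\Uparrow}$. Then*
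$$\frac{\|N\|}{\|H\|}\le\|X_j^K-X_j^L\|\le\frac{\|N\|}{\sigma}.$$

*Proof.* We have $X_j^K-X_j^L=R^\intercal NR$, so (2.1) gives the upper bound.

Suppose the coefficient vector of $p\in\mathbb R\langle\boldsymbol x\rangle_d$ lies in $\ker H$. Then $\langle p,p\rangle_K=0$, so the Cauchy–Schwarz inequality gives $\varphi_K(a^\intercal x_jp)=\langle p,x_ja\rangle_K=0$ for $|a|\le d$. The same holds for $L$. Thus the symmetric matrix $N$ vanishes on $\ker H$. Since $HRR^\intercal$ is the orthogonal projection onto $(\ker H)^\perp$, it follows that
$$N=(HR)(R^\intercal NR)(HR)^\intercal.$$
The lower bound now follows from $\|HR\|^2=\|H\|$. $\square$

## 4. Robustness with constraints

We now bound $\|s(X^K)-K[s]\|$, first in terms of the distance to a flat extension and then in terms of the distance to $K^\flat$.

### 4.1. Extensions near a flat one

**Theorem 4.1.** *Let $K,L$ be extensions of $H$ with $L$ flat, and let $s\in\mathbb R\langle\boldsymbol x\rangle_{2\delta}$. Let $\rho$ be any upper bound for the norms $\|X_j^K\|$ and $\|X_j^L\|$, $1\le j\le g$. Then*
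$$
\|s(X^K)-K[s]\|\le\frac{c_1+\operatorname{err}_s(\rho)}{\sigma}\,\|K-L\|. \tag{4.1}
$$
*If $s$ is symmetric and $K_s^{\Uparrow}$ is psd, then (1.1) holds with $\rho$ in place of $c$. The choice $\rho=c$ is always allowed.*

*Proof.* Let $\Delta=K-L$, so that $X_j^K-X_j^L=\Delta[x_j]$. For a word $w$ with $1\le|w|\le2\delta$, Lemma 3.1(3) gives $K[w]=w(X^L)+\Delta[w]$. Changing $X^L$ into $X^K$ one letter at a time, we obtain
$$
w(X^K)-K[w]=\sum_{w=ux_jv}u(X^K)\,\Delta[x_j]\,v(X^L)\;-\;\Delta[w],
$$
where the sum runs over the $|w|$ positions in $w$. By Lemma 3.1(1), the right side has norm at most
$$\big(|w|\rho^{|w|-1}+1\big)\|\Delta\|/\sigma.$$
For the empty word, $w(X^K)=I=K[w]$. Summing over the terms of $s$ proves (4.1).

If $s$ is symmetric and $K_s^{\Uparrow}$ is psd, then (2.1) gives
$$K[s]\succeq\lambda_{\min}(K_s^{\Uparrow})\,R^\intercal R\succeq\frac{\lambda_{\min}(K_s^{\Uparrow})}{\|H\|}\,I.$$
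Therefore
$$
\lambda_{\min}\big(s(X^K)\big)\ge\frac{\lambda_{\min}(K_s^{\Uparrow})}{\|H\|}-\|s(X^K)-K[s]\|, \tag{4.2}
$$
and the second claim follows from (4.1). Finally, $\rho=c$ is allowed because $\|R\|^2\le1/\sigma$. $\square$

This completes the proof of [KPV18, Theorem 4.1].

**Remark 4.2.** The freedom in $\rho$ is useful when $H$ is ill-conditioned. Suppose that $K$ and all the matrices $K_{1-x_j^2}^{\Uparrow}$ are psd. With $Q=I-VV^\intercal K$ we have $K-K^\flat=Q^\intercal KQ\succeq0$. For $u=v=x_j$ the submatrix in (3.2) is principal, so
$$(X_j^K)^2\preceq K[x_j^2]\preceq I.$$
The first inequality is an analogue of Kadison's Schwarz inequality [Kad52].

Put $\varepsilon=\|K-L\|/\sigma$. Then $\|X_j^L\|\le1+\varepsilon$ by Lemma 3.1(1), and the error in (4.1) is at most $\big(c_1+\operatorname{err}_s(1+\varepsilon)\big)\varepsilon$. For $\varepsilon\le1$, the factor in front of $\varepsilon$ is bounded in terms of $s$ alone, whereas $\operatorname{err}_s(c)$ involves powers of $1/\sigma$.

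### 4.2. Almost flat extensions

For a psd extension with off-diagonal block $HW$, we have $KV=\binom{I}{W^\intercal}HR$. Since $HRR^\intercal H=H$,
$$
K=\begin{pmatrix}H&HW\\W^\intercal H&C\end{pmatrix}
\quad\text{gives}\quad
K^\flat=\begin{pmatrix}H&HW\\W^\intercal H&W^\intercal HW\end{pmatrix}.
$$
So $K^\flat$ is the matrix of that name in [KPV18], and $\|K-K^\flat\|$ is the norm of the Schur complement $C-W^\intercal HW$.

For $s\in\mathbb R\langle\boldsymbol x\rangle_{2\delta}$, fix a decomposition
$$s=\ell+\sum_{1\le|u|,|v|\le\delta}\alpha_{u,v}\,uv,\qquad\deg\ell\le1.$$
With sums over the same pairs $u,v$, define
$$
\begin{aligned}
M_1(t)&=\sum|\alpha_{u,v}|\,\big(1+(|uv|-2)\,t^{|uv|-2}\big),\\
M_2(t)&=\sum|\alpha_{u,v}|\,(|u|-1)(|v|-1)\,t^{|uv|-4}.
\end{aligned}
$$

**Theorem 4.3.** *Let $K$ be an extension of $H$, let $\eta=\|K-K^\flat\|/\sigma$, and let $\rho\ge1$ be an upper bound for the norms $\|X_j^K\|$. For $s$ as above,*
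$$\|s(X^K)-K[s]\|\le M_1(\rho)\,\eta+M_2(\rho)\,\eta^2.$$
*If $s$ is symmetric and $K_s^{\Uparrow}$ is psd, then*
$$
\lambda_{\min}\big(s(X^K)\big)\ge\frac{\lambda_{\min}(K_s^{\Uparrow})}{\|H\|}-M_1(\rho)\,\eta-M_2(\rho)\,\eta^2. \tag{4.3}
$$

*Proof.* Write $X=X^K$ and $D_w=K[w]-w(X)$, so that $D_w=0$ for $|w|\le1$. For $|u|,|v|\le\delta$ we have
$$
D_{uv}=\big(K[uv]-K[u]K[v]\big)+D_u\,v(X)+u(X)\,D_v+D_uD_v. \tag{4.4}
$$
The first term has norm at most $\eta$ by Lemma 3.1(2).

Taking $u=x_j$ gives $\|D_{x_jv}\|\le\eta+\rho\|D_v\|$. Since $\rho\ge1$, induction yields
$$\|D_v\|\le(|v|-1)\rho^{|v|-2}\eta\qquad(1\le|v|\le\delta).$$
Substituting this into (4.4), we get, for $1\le|u|,|v|\le\delta$,
$$
\|D_{uv}\|\le\eta+(|uv|-2)\rho^{|uv|-2}\eta+(|u|-1)(|v|-1)\rho^{|uv|-4}\eta^2.
$$
Summing over the terms of $s$ proves the first claim. The second follows from (4.2), whose proof did not involve $L$. $\square$

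When $\delta=1$, we have $M_2=0$, and $M_1$ is the sum of the absolute values of the quadratic coefficients of $s$. In this case (4.3) is the inequality of [KPV18, Theorem 4.9].

For general $\delta$, put
$$
c_K=\frac{\max_j\|K_{x_j}^{\Uparrow}\|}{\sigma},\qquad 
M(t)=\sum|\alpha_{u,v}|\,\Big(3\big(t^{|u|}+t^{|v|}\big)+(|uv|-2)\,t^{|uv|-1}\Big).
$$
Theorem 4.6 of [KPV18] asserts that
$$
\lambda_{\min}\big(s(X^K)\big)\ge\frac{\lambda_{\min}(K_s^{\Uparrow})}{\|H\|}-\frac{M(c_K)}{\sigma}\,\|K-K^\flat\| \tag{4.5}
$$
for symmetric $s$, provided that $H$ is invertible, $K$ and $K_s^{\Uparrow}$ are psd, and $c_K\ge1$. We recover this for small $K-K^\flat$, and $H$ need not be invertible.

**Corollary 4.4.** *Let $K$ be an extension with $c_K\ge1$. Let $s\in\mathbb R\langle\boldsymbol x\rangle_{2\delta}$ be symmetric, with $K_s^{\Uparrow}$ psd. Then (4.5) holds whenever*
$$(\delta-1)^2\,\|K-K^\flat\|\le c_K^2\,\sigma.$$

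*Proof.* Apply Theorem 4.3 with $\rho=c_K$. Fix $u,v$ and let $k=|uv|-2$. By assumption, $(|u|-1)(|v|-1)\eta\le\rho^2$. So the coefficient of $|\alpha_{u,v}|$ in $M_1(\rho)+M_2(\rho)\eta$ is at most $1+(k+1)\rho^k$. By the inequality of arithmetic and geometric means, and because $\rho\ge1$,
$$
1+(k+1)\rho^k\le2+k\rho^{k+1}\le3\big(\rho^{|u|}+\rho^{|v|}\big)+k\rho^{k+1}.
$$
Hence $M_1(\rho)\eta+M_2(\rho)\eta^2\le M(\rho)\eta$. $\square$

**Example 4.5** (The quadratic term is needed)**.** Let $g=1$, $d=1$, $\delta=2$ and $t>1$. Consider the probability measure with mass $\frac1{2t}$ at each of $\pm\sqrt t$ and the remaining mass at $0$. Its moment matrix of order $3$ is the psd Hankel matrix
$$
K=\begin{pmatrix}1&0&1&0\\0&1&0&t\\1&0&t&0\\0&t&0&t^2\end{pmatrix}.
$$
Here $H=I_2$, so we may take $R=I_2$. Then
$$
X^K=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad 
K[x^4]=\begin{pmatrix}t&0\\0&t^2\end{pmatrix},\qquad 
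K-K^\flat=\operatorname{diag}(0,0,t-1,0).
$$
Thus $\sigma=c_K=1$, $\eta=t-1$, and
$$\|(X^K)^4-K[x^4]\|=t^2-1=2\eta+\eta^2.$$
Theorem 4.3 with $\rho=1$ gives the bound $3\eta+\eta^2$, so its quadratic coefficient is exact in this example.

Now take $t=25$ and $s=175-400x+x^2\cdot x^2$. Then
$$
K_s^{\Uparrow}=\begin{pmatrix}200&-400\\-400&800\end{pmatrix},\qquad 
s(X^K)=\begin{pmatrix}176&-400\\-400&176\end{pmatrix}.
$$
The first matrix has eigenvalues $0$ and $1000$, so all hypotheses of [KPV18, Theorem 4.6] hold. Since $M(1)=8$, the right side of (4.5) is $-8\cdot24=-192$. The left side is $-224$, so (4.5) fails.

The gap lies in the proof of [KPV18, Lemma 4.4], where a maximum over unit vectors of degree at most $d+\delta$ is restricted to degree at most $d$. For the present $K$, with $w=x^2$ and $p=x$, that lemma would bound the norm of $K(0,1,0,-1)^\intercal=(0,-24,0,-600)^\intercal$ by $96$.

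## 5. Conclusions

Identity (3.2) says that the failure of $w\mapsto K[w]$ to be multiplicative is recorded in $K-K^\flat$. For a flat extension this matrix vanishes, and one telescoping sum then gives the main theorem of [KPV18] in full. For a general extension the same identity gives an error bound with a linear and a quadratic term in $\|K-K^\flat\|/\sigma$. The quadratic term cannot be omitted in general. Under the hypotheses of Corollary 4.4 it is absorbed by the constant of [KPV18], so the linear bound remains valid for data that are sufficiently close to flat.
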